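# On the Number of Heads Needed for Self-Attention to Express a Convolutional Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Cordonnier, Loukas and Jaggi (2020) proved that $K^2$ attention heads can express any $K\times K$ convolution, provided that each head is as wide as the output. Heads in actual transformers are much narrower. For $D$ channels and heads of dimension $D_h=D/r$, their construction takes $K^2r$ heads. We show that close to half of these are unnecessary when $r$ is large: for $K\ge3$, any number of heads of at least $K^2r^2/(2r-1)+2$ suffices, with a positional encoding of dimension two. We also prove a lower bound that allows content-based attention and unbounded weights. When $D_h\ge K^2$, it shows that our construction is within two heads of the optimum. For arbitrary input, output and head dimensions, the two bounds determine the optimal number of heads up to an additive term that depends only on $K$. The construction takes its attention patterns from points on an elliptic curve.

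## 1 Introduction

Transformers (Vaswani et al., 2017) now compete with convolutional networks on images (Dosovitskiy et al., 2021). A basic link between the two architectures is due to Cordonnier et al. (2020). A self-attention layer with $K^2$ heads of dimension $D_h$ and a three-dimensional relative positional encoding can express any $K\times K$ convolution with $\min(D_h,D_{out})$ output channels. Each head reads one pixel of the window. Li et al. (2021) extended this construction to image patches. They also gave a lower bound of $\min(K^2,D_{in})$ heads, indicating that one head per pixel is optimal for wide heads.

Standard heads are not wide. ViT-Base has 768 channels and heads of dimension 64, so the construction must be repeated for twelve blocks of channels. A $3\times3$ convolution then takes 108 heads, while the lower bound above is 9.

*How many heads of a given dimension does one layer need in order to express every convolution?*

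**Contributions.** We answer this question up to a small additive error.

I. We give a construction in which every head attends to the whole window. It never needs more heads than the repeated one-pixel construction, and it needs about half as many for narrow heads when $D_{in}=D_{out}$. It also lowers the dimension of the positional encoding from three to two.

II. We prove a nearly matching lower bound. It holds for content-based attention, for any positional encoding in the scores, and for sequences of layers whose weights diverge.

In the example above, 57 heads are necessary and 58 are sufficient.

## 2 Background on Attention and Convolution

### 2.1 The Multi-Head Self-Attention Layer

An image $X$ assigns a row vector $X_k\in\mathbb R^{D_{in}}$ to each pixel $k$ of a finite grid $\Omega\subset\mathbb Z^2$. A layer with $N_h$ heads computes, at the query pixel $q$,

$$\operatorname{MHSA}(X)_q=b_{out}+\sum_{h=1}^{N_h}\sum_{k\in\Omega}\operatorname{softmax}(A^{(h)}_{q,:})_k\,X_kW^{(h)}.\tag{1}$$

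Here $W^{(h)}$ is the product of the value matrix of head $h$ and its block of the output projection. It therefore ranges over all $D_{in}\times D_{out}$ matrices of rank at most $D_h$.

### 2.2 Positional Encoding

Following Cordonnier et al. (2020), we use the relative scores of Dai et al. (2019). With $\delta=k-q$ and $r_\delta\in\mathbb R^{D_p}$, they are

$$A_{q,k}=X_qW_{qry}W_{key}^\top X_k^\top+X_qW_{qry}\widehat W_{key}r_\delta+u^\top W_{key}^\top X_k^\top+v^\top\widehat W_{key}r_\delta .\tag{2}$$

The encoding $r_\delta$ is shared, and all other parameters belong to a head. As in their work, the key dimension is at least $D_p$.

Our lower bound uses only that $A_{q,k}$ is a function of $(X_q,X_k)$ that is affine in $X_k$ when $k\neq q$. This function may depend arbitrarily on $h$, $q$ and $k$. Absolute and rotary encodings in the scores are thus also covered.

### 2.3 Expressing a Convolution

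Let $K$ be odd and $\Delta_K=\{-\lfloor K/2\rfloor,\dots,\lfloor K/2\rfloor\}^2$. A kernel $W=(W_\delta)_{\delta\in\Delta_K}$ and a bias $b$ define

$$\operatorname{Conv}(X)_q=b+\sum_{\delta\in\Delta_K}X_{q+\delta}W_\delta$$

at every *interior* pixel, meaning one with $q+\Delta_K\subseteq\Omega$. We assume that an interior pixel exists.

An attention layer *can express* this convolution if, along some sequence of parameter values, $\operatorname{MHSA}(X)_q\to\operatorname{Conv}(X)_q$ for all $X$ and all interior $q$. The theorem of Cordonnier et al. (2020) is also a statement about a limit, since it lets a scale $\alpha$ in the scores tend to infinity.

## 3 Narrow Heads as a Convolutional Layer

Throughout, we write

$$m=K^2,\qquad p=\max(D_{in},D_{out}),\qquad n=\min(D_{in},D_{out}),\qquad d=\min(D_h,n),$$

and

$$N_0=\max\left\{\frac{mpn}{d(p+n-d)},\ \frac{\min(p,mn)}{d}\right\}.$$

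**Theorem 1.** *Consider a multi-head self-attention layer with $N_h$ heads of dimension $D_h$, input dimension $D_{in}$ and output dimension $D_{out}$.*

*(a) With a relative positional encoding of dimension $D_p\ge2$, the layer can express every $K\times K$ convolution from $D_{in}$ to $D_{out}$ channels as soon as*

$$N_h\ \ge\ \min\{N_0+2,\ mn/d\}.$$

*If $n\ge 2d$, the term $N_0+2$ can be replaced by $N_0+1+1/d$.*

*(b) If the layer can express every such convolution, with any key dimension and any $D_p$, then*

$$N_h\ \ge\ \max\left\{\frac{mpn}{d(p+n-d)+m-1},\ \frac{\min(p,mn)}{d},\ \min(m,pn)\right\}\ \ge\ N_0-\frac{m(m-1)}{d^2}.$$

Let $N^*$ be the least sufficient number of heads. If $d\ge K^2$, then $m(m-1)/d^2\le 1-1/d$, and so

$$\lfloor N_0\rfloor\ \le\ N^*\ \le\ \lceil N_0\rceil+2 .$$

If moreover $n\ge2d$, the construction works with $N^*+2$ heads.

For $D_h\ge D_{out}$ we have $mn/d=K^2$, so part (a) contains the theorem of Cordonnier et al. (2020). For $D_{in}=D_{out}=rD_h$ with $r\ge1$ and $K\ge3$, we have $N_0=K^2r^2/(2r-1)$.

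The construction uses what we call the *elliptic encoding*. Write $N=N_h$. Let $\mathcal Y$ be the elliptic curve $y^2=x^3+1$, with point at infinity $\infty$, and let $L=\mathcal O(m\infty)$. The $m$ monomials $x^iy^j$ with $i\geq0$, $j\in\{0,1\}$ and $2i+3j\le m$ form a basis of $H^0(L)$. Label them $s_\delta=x^{i_\delta}y^{j_\delta}$, for $\delta\in\Delta_K$, in any order.

Choose distinct real points $P_h=(x_h,y_h)\in\mathcal Y$, for $h=1,\dots,N$, with $x_h>1$ and $y_h>0$. We require that any $m$ or fewer of the vectors $s(P_h)=(s_\delta(P_h))_\delta$ be linearly independent. The points can be chosen one at a time, because a nonzero combination of the $s_\delta$ has finitely many zeros. Set $W_{qry}=W_{key}=0$, $\widehat W_{key}=I$, and

$$v^{(h)}=(\log x_h,\ \log y_h),\qquad r_\delta=\begin{cases}(i_\delta,\ j_\delta)&\delta\in\Delta_K,\\ (-\alpha,\ 0)&\text{otherwise,}\end{cases}\tag{3}$$

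with zeros in any further coordinates. These scores depend on neither the image nor the kernel.

The usual variants of convolution are handled as follows.

- *Padding.* Part (a) applies in particular to zero-padded images. If only such images are allowed, and some window avoids the padding, the proof of (b) still applies to the non-central taps. It then gives the same bound with $m-1$ in place of $m$.
- *Stride.* Part (a) gives a strided convolution after subsampling the output.
- *Dilation.* The shape of the window plays no role in the proof.

**Remark for other dimensions.** For the same reason, the theorem holds for any window of $m\ge6$ taps on sequences, images or volumes.

### Proof of Main Theorem

Part (a) follows from Lemmas 1–3, and part (b) from Lemma 4. Define the set of real kernels

$$\Sigma_N=\Big\{W:\ W_\delta=\sum_{h=1}^N s_\delta(P_h)M_h\ \text{ for all }\delta,\ \text{ with }\operatorname{rank}M_h\le d\Big\}.$$

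**Lemma 1.** *A layer with $N$ heads and the encoding (3) can express every convolution whose kernel lies in the Euclidean closure of $\Sigma_N$.*

*Proof.* The exponential of the score of head $h$ is $s_\delta(P_h)>0$ inside the window and $x_h^{-\alpha}$ outside it. Put $Z_h=\sum_{\delta\in\Delta_K} s_\delta(P_h)$. As $\alpha\to\infty$, the attention probabilities at an interior pixel tend to $s_\delta(P_h)/Z_h$ inside the window and to zero outside it.

For $W\in\Sigma_N$, take $W^{(h)}=Z_hM_h$ and $b_{out}=b$. The layer is then an affine map whose coefficients converge to those of the convolution. A diagonal sequence handles the closure. ∎

Transposition preserves rank. In the next two lemmas we may therefore assume that $W_\delta$ and $M_h$ have $p$ rows and $n$ columns.

**Lemma 2.** *If $N\ge mn/d$, then $\Sigma_N$ contains every kernel.*

*Proof.* Let $M_h$ be supported on the $d$ columns $(h-1)d+1,\dots,hd$, read modulo $n$. Each column is available to at least $\lfloor Nd/n\rfloor\ge m$ heads. The vectors $s(P_h)$ of these heads span $\mathbb R^m$. Hence the equations defining $\Sigma_N$ can be solved entry by entry. ∎

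Lemma 2 uses only $dp$ of the $d(p+n-d)$ degrees of freedom of a head. The next lemma uses almost all of them. The equations are now bilinear, and solving them over $\mathbb C$ would not provide real weights. We therefore reduce them to a linear problem, namely finding a morphism between two vector bundles. The standard facts (F1)–(F5) used in the proof are stated in Appendix A.

**Lemma 3.** *Suppose that $d<n$ and that $\nu:=d(N-1)-1$ satisfies*

$$\nu\ \ge\ \max\left\{\frac{mpn}{p+n-d},\ \ p,\ \ md+n\right\}.\tag{4}$$

*Then $\Sigma_N$ is dense in the space of real kernels.*

*Proof.* Put $a=p-d$ and $\Gamma=P_1+\dots+P_N$. Call a bundle $C$ on $\mathcal Y$ *admissible* if it has rank $d$ and degree $d(N-1)$, and

$$H^0\big(C(P_h-\Gamma)\big)=0\quad\text{for every }h.\tag{5}$$

In words, no nonzero section of $C$ vanishes at $N-1$ of the chosen points.

Split $W_\delta$ into its top $a$ rows $W'_\delta$ and its bottom $d$ rows $W''_\delta$. Regard $W'$ as the linear map

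$$H^0(L^{\oplus n})\to\mathbb R^a,\qquad s_\delta\otimes z\mapsto W'_\delta z .$$

By (F1), it is the connecting map of an extension

$$0\to\mathcal O^{\oplus a}\to E_{W'}\to L^{\oplus n}\to0 .\tag{6}$$

The same definition applies to complex $W'$. Call a morphism $\psi:E_{W'}\to Q$ to a bundle of rank $p$ *good* if its restriction to $\mathcal O^{\oplus a}$ is injective on every fibre and has admissible cokernel.

*Step 1: a real good morphism exists for a dense set of real $W'$.* Lemma 5 in Appendix A provides one complex triple $(W',Q,\psi)$ such that $\psi$ is good, $\det Q$ is defined over $\mathbb R$, and $\operatorname{Ext}^1(E_{W'},Q)=0$. By (F5), $Q$ belongs to a family $(Q_\tau)$ that is parametrized by an affine space and defined over $\mathbb R$.

By (F4), the complex pairs $(W',\tau)$ with $\operatorname{Ext}^1(E_{W'},Q_\tau)=0$ form a nonempty Zariski open set. Over this set, the spaces $\operatorname{Hom}(E_{W'},Q_\tau)$ form a vector bundle. The good morphisms form a nonempty Zariski open subset of its total space. Indeed, injectivity on all fibres is open because $\mathcal Y$ is projective, and (5) is open by (F4).

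Vector bundle projections are open maps. The good morphisms therefore project onto a nonempty Zariski open set $U$ of pairs $(W',\tau)$. In turn, $U$ projects onto a nonempty Zariski open set $U'$ of maps $W'$.

A nonzero complex polynomial cannot vanish on a real open ball. We use this three times.

1. The real points of $U'$ are dense among all real $W'$.
2. For real $W'\in U'$, the set $\{\tau:(W',\tau)\in U\}$ is nonempty and Zariski open, so it contains a real $\tau$.
3. For this real pair, $\operatorname{Hom}(E_{W'},Q_\tau)$ is the complexification of the space of real morphisms. Its nonempty Zariski open subset of good morphisms contains a real $\psi$.

Fix such real $W'$, $Q=Q_\tau$ and $\psi$. It remains to show that $(W',W'')$ lies in the closure of $\Sigma_N$ for every $W''$. All objects below are real.

*Step 2: the top rows.* The morphism $\psi$ maps (6) to an exact sequence

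$$0\to\mathcal O^{\oplus a}\to Q\to C\to0$$

with $C$ admissible. It induces the identity on $\mathcal O^{\oplus a}$ and a morphism $f:L^{\oplus n}\to C$. Let $\xi:H^0(C)\to\mathbb R^a$ be the connecting map of the new sequence. Naturality of connecting maps gives $W'=\xi\circ H^0(f)$.

Identify each fibre $C_{P_h}$ with $\mathbb R^d$. The bundle $L$ is canonically trivial away from $\infty$, so $f$ is given at $P_h$ by a matrix $F_h\in\mathbb R^{d\times n}$. The section $f(s_\delta\otimes z)$ takes the value $s_\delta(P_h)F_hz$ at $P_h$.

By (5), evaluation at $P_1,\dots,P_N$ embeds $H^0(C)$ in $(\mathbb R^d)^N$. Extend $\xi$ to this larger space, and let $V_h\in\mathbb R^{a\times d}$ be the blocks of the extension. Then

$$W'_\delta=\sum_h s_\delta(P_h)\,V_hF_h .\tag{7}$$

*Step 3: the bottom rows need no further heads.* Riemann–Roch gives $\dim H^0(C)\ge d(N-1)$, and (5) gives the reverse inequality. So $H^0(C)$ has codimension $d$ in $(\mathbb R^d)^N$. It is the kernel of a map $(z_h)\mapsto\sum_hR_hz_h$ with $R_h\in\mathbb R^{d\times d}$.

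Every $R_h$ is invertible. Otherwise some nonzero section would vanish at all chosen points except $P_h$, contrary to (5). Applying the relation to the sections $f(s_\delta\otimes z)$ gives

$$\sum_h s_\delta(P_h)\,R_hF_h=0 .\tag{8}$$

Condition (4) implies $N>m$, so the vectors $s(P_h)$ span $\mathbb R^m$. Since the $R_h$ are invertible, there are $G_h\in\mathbb R^{d\times n}$ with $W''_\delta=\sum_hs_\delta(P_h)R_hG_h$ for all $\delta$. The matrices

$$M_h(\varepsilon)=\begin{pmatrix}V_h\\ \varepsilon^{-1}R_h\end{pmatrix}(F_h+\varepsilon G_h)$$

have rank at most $d$. By (7) and (8),

$$\sum_h s_\delta(P_h)M_h(\varepsilon)=\begin{pmatrix}W'_\delta+\varepsilon\sum_hs_\delta(P_h)V_hG_h\\ W''_\delta\end{pmatrix},$$

which tends to $W_\delta$ as $\varepsilon\to0$. ∎

**Remark on the magnitude of the weights.** The parameter $\varepsilon$ is unnecessary for almost all kernels. The set $\Sigma_N$ is semialgebraic and dense, so its complement lies in a proper algebraic subset. Every kernel outside that subset has an exact decomposition. Its value and output matrices can be held fixed, and the only limit is $\alpha\to\infty$, as in Cordonnier et al. (2020). For the exceptional kernels these matrices may diverge.

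We turn to the lower bound. The attention probabilities may now depend on the image, and large value matrices may amplify very small probabilities. So we cannot simply compare coefficients.

**Lemma 4.** *If a layer with $N$ heads can express a convolution, then the kernel lies in the closure of*

$$\mathcal T_N=\Big\{\sum_{h=1}^N c_h\otimes M_h:\ c_h\in\mathbb R^{\Delta_K},\ \operatorname{rank}M_h\le d\Big\}.$$

*Proof.* Fix an interior pixel $q$. All layer parameters depend on a sequence index, which we suppress, and we pass to subsequences freely. Put $W_\delta=0$ for $\delta\notin\Delta_K$.

The zero image shows that $b_{out}\to b$. Since attention probabilities sum to one, constant images then give

$$\sum_hW^{(h)}\to\sum_\delta W_\delta .\tag{9}$$

Fix $k\ne q$, and consider the image with $X_k=z$ and all other pixels zero. Among the scores of the query $q$, only that of the key $k$ depends on $z$, and it does so affinely. With $\sigma(t)=1/(1+e^{-t})$, there are therefore scalars $\beta_h$ and vectors $u_h$ such that

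$$\sum_h\sigma(\beta_h+\langle u_h,z\rangle)\,zW^{(h)}\to zW_{k-q}\qquad\text{for every }z.\tag{10}$$

Along a subsequence, each head is of one of two kinds. A *slow* head has bounded $u_h$. A *fast* head has

$$\|u_h\|\to\infty,\qquad u_h/\|u_h\|\to\hat u_h,\qquad \beta_h/\|u_h\|\to\hat\beta_h\in[-\infty,\infty].$$

Choose an open ball $\mathcal B\subset(0,1)^{D_{in}}$ on which neither $\langle\hat u_h,z\rangle$ nor $\hat\beta_h+\langle\hat u_h,z\rangle$ vanishes for any fast head. This only requires avoiding finitely many hyperplanes.

For a fast head and $z\in\mathcal B$, the number $\langle u_h,z\rangle$ tends to $+\infty$ or to $-\infty$. The sigmoid in (10) tends to a constant $c_{h,k}\in\{0,1\}$ that does not depend on $z\in\mathcal B$. For a slow head, put $c_{h,k}=\sigma(\beta_h)$.

Given $z\in\mathcal B$, choose $t_0\in(0,1)$ with $tz\in\mathcal B$ for all $t\in[t_0,1]$. Substitute $tz$ in (10), divide by $t$, and apply Lemma 6 of Appendix B to each output coordinate. This yields $\sum_hc_{h,k}\,zW^{(h)}\to zW_{k-q}$. Since $\mathcal B$ contains a basis,

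$$\sum_hc_{h,k}W^{(h)}\to W_{k-q}.\tag{11}$$

Repeat the argument for each $k\neq q$, and set $c_{h,q}=1-\sum_{k\ne q}c_{h,k}$. By (9), the limit (11) also holds for $k=q$. Restricting to $k\in q+\Delta_K$ proves the lemma. ∎

*Proof of Theorem 1.* (a) If $N\ge mn/d$, apply Lemmas 1 and 2. This settles the cases $d=n$ and $p\ge mn$, in which $N_0\geq mn/d$.

Otherwise $d<n\le p<mn$, so $m>1$ and hence $m\ge9$. We verify (4). Either hypothesis involving $N_0$ gives $\nu\ge dN_0$, which covers the first two terms of (4). For the third term, use the identity

$$\frac{mpn}{p+n-d}-md=\frac{m(p-d)(n-d)}{p+n-d}>0 .\tag{12}$$

- If $n\ge2d$, then $n-d\ge n/2$ and $(p-d)/(p+n-d)\ge1/3$. So (12) is at least $mn/6\ge n$.
- If $n<2d$, then (12) gives $N_0>m$. Hence $N\ge N_0+2$ forces $N\ge m+3$, and $\nu\ge md+2d-1\ge md+n$.

Lemmas 3 and 1 now apply.

(b) By Lemma 4, $\mathcal T_N$ is dense in a space of dimension $mpn$. Matrices of rank at most $d$ form a set of dimension $d(p+n-d)$, and $c\otimes M$ is unchanged by opposite rescalings of $c$ and $M$. So $\mathcal T_N$ is semialgebraic of dimension at most $N(d(p+n-d)+m-1)$. Taking the closure of a semialgebraic set preserves its dimension, which gives the first bound.

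Next, arrange an element of $\mathcal T_N$ as a $p\times mn$ matrix. Its rank is at most $Nd$. Arranged as an $m\times pn$ matrix, it has rank at most $N$. Both rank bounds pass to the closure, which gives the other two bounds.

Finally, $S=d(p+n-d)$ satisfies $S^2\ge d^2p^2\ge d^2pn$. Therefore

$$\frac{mpn}{S}-\frac{mpn}{S+m-1}\le\frac{m(m-1)pn}{S^2}\le\frac{m(m-1)}{d^2}.\qquad∎$$

## 4 Numerical Examples

Table 1 evaluates Theorem 1 for heads of dimension $D_h=64$. The baseline is $K^2\lceil n/d\rceil$. It repeats the one-pixel construction over blocks of input or output channels, whichever is cheaper.

| $D_{in}$ | $D_{out}$ | $K$ | Baseline | Sufficient, by (a) | Necessary, by (b) |
|---:|---:|---:|---:|---:|---:|
| 256 | 512 | 3 | 36 | 28 | 27 |
| 512 | 512 | 3 | 72 | 40 | 39 |
| 768 | 768 | 3 | 108 | 58 | 57 |
| 1024 | 1024 | 3 | 144 | 76 | 75 |
| 768 | 768 | 5 | 300 | 158 | 157 |
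| 768 | 768 | 7 | 588 | 308 | 307 |

*Table 1: Number of heads for expressing every convolution of the given size.*

These figures concern expressive power. We make no claim that training finds the construction, or that its weights are well conditioned.

## 5 Related Work

The closest results are those of Cordonnier et al. (2020) and Li et al. (2021). Lemma 1 follows the former in switching off the content terms and merging the value and output matrices. The lower bound of the latter (their Theorem 5) concerns exact equality, and its proof treats the attention probabilities as independent of the input. Lemma 4 justifies such rank arguments for content-based attention and for limits.

The elements of $\mathcal T_N$ are block term decompositions in the sense of De Lathauwer (2008). For $d=1$, the dimension count in Theorem 1(b) is the classical one for generic tensor rank, studied over $\mathbb C$ by Strassen (1983) and Lickteig (1985). Over $\mathbb R$, Blekherman and Teitler (2015) bound the maximal rank by twice the generic rank, a factor that would cancel our saving. Buczyński and Michałek (2026) study the maximal rank of three-way tensors as all three sides grow, and show for cubical tensors that it is asymptotic to the maximal border rank. Theorem 1(a) gives an additive error at finite sizes, for real blocks of any rank, with one factor positive and fixed in advance.

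Several ideas in the proof come from other fields.

- The link between secant varieties and extensions of bundles on a curve is due to Lange and Narasimhan (1983). Choe and Hitching (2010) developed it in higher rank.
- Bilinear algorithms based on evaluation on curves go back to Chudnovsky and Chudnovsky (1988).
- The plan of Lemma 3 is to find a degenerate real solution by linear algebra and then perturb it. It is modelled on the dependent compensators used in pole placement (Wang, 1992; Rosenthal and Wang, 1996).
- The cancellation of the $\varepsilon^{-1}$ terms is the usual device of border rank (Bini et al., 1979).

## 6 Conclusion

For $D_h\le\min(D_{in},D_{out})$, and unless the two channel counts are very unbalanced, one attention layer needs

$$\frac{K^2D_{in}D_{out}}{D_h(D_{in}+D_{out}-D_h)}$$

heads to express every convolution, up to an additive error. This error is less than three when $D_h\ge K^2$. Assigning each narrow head to a single pixel can waste nearly half of the heads. It remains open to close the last few heads of the gap, and to determine how many heads are needed when the weights must stay small.

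# Appendix

## A Existence of a Good Morphism

The slope of a bundle is $\mu(V)=\deg V/\operatorname{rank}V$. A bundle is *semistable* if no nonzero subbundle has larger slope. We use the following facts about bundles on $\mathcal Y$ (Atiyah, 1957; Hartshorne, 1977, Chapter III; Lange, 1983; Le Potier, 1997). The ground field is $\mathbb C$, and (F1) also holds over $\mathbb R$.

**(F1)** We have $h^0(V)-h^1(V)=\deg V$ and $\operatorname{Ext}^1(V,V')\cong\operatorname{Hom}(V',V)^*$. In particular, after fixing a real basis of the one-dimensional space $H^1(\mathcal O)$, the connecting map identifies $\operatorname{Ext}^1(V,\mathcal O^{\oplus a})$ with $\operatorname{Hom}(H^0(V),\mathbb C^a)$.

**(F2)** Semistable bundles exist with every rank and determinant. Semistability is Zariski open in families, and is preserved by duals and by twists with line bundles. There is no nonzero morphism from a semistable bundle to a semistable bundle of smaller slope. With (F1), it follows that a semistable bundle has $H^1=0$ if its slope is positive, and is globally generated if its slope exceeds one.

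**(F3)** In a globally generated bundle of rank $s$, any $s-1$ or fewer general sections are independent at every point. Any $s+1$ or more general sections generate every fibre.

**(F4)** In a family of bundles, $h^0$ and $h^1$ are upper semicontinuous. Where $h^1=0$, the spaces $H^0$ form a vector bundle over the base. Over the same locus, the extension spaces in (F1) form a vector bundle, which locally on the base carries a universal extension.

**(F5)** Finitely many bundles with the same rank $s$ and the same determinant $\Lambda$ belong to one family parametrized by an affine space. If $\Lambda$ is defined over $\mathbb R$, so is the family.

To obtain (F5), twist the bundles by $\mathcal O(t\infty)$, with $t$ large enough to make them globally generated. By (F3), each of the original bundles is then an extension of $\Lambda((s-1)t\infty)$ by $\mathcal O(-t\infty)^{\oplus(s-1)}$. Take the universal extension of these two fixed bundles.

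We keep the notation of Lemma 3.

**Lemma 5.** *Under the hypotheses of Lemma 3, there are a complex map $W'$, a bundle $Q$ of rank $p$ whose determinant is defined over $\mathbb R$, and a good morphism $\psi:E_{W'}\to Q$, such that $\operatorname{Ext}^1(E_{W'},Q)=0$.*

*Proof.* The line bundles $\mathcal O((N-2)\infty+P)$, for real points $P$, are pairwise non-isomorphic. Choose one of them, $L_0$, that is not isomorphic to any $\mathcal O(\Gamma-P_h)$. Put $\Lambda=L_0^{\otimes d}$, which has degree $\nu+1$.

By a *pair* we mean a bundle $C$ of rank $d$ and determinant $\Lambda$, together with the subsheaf $B\subset C$ of sections whose value at $\infty$ lies in a given hyperplane of the fibre. Then $B$ is a bundle of rank $d$, determinant $\Lambda(-\infty)$ and degree $\nu$. Every bundle $B$ with this rank and determinant occurs in a pair: apply the same construction to $B^*$ and dualize.

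Consider four properties of a pair.

1. $C$ is admissible.
2. $H^1(C)=0$, and some extension of $C$ by $\mathcal O^{\oplus a}$ is semistable.
3. $H^1(B)=0$, and some extension of $B$ by $\mathcal O^{\oplus a}$ is semistable.
4. $H^1(B\otimes L^{-1})=0$, and some surjection $L^{\oplus n}\to B$ has semistable kernel.

*Each property holds for some pair.* For property 1, take $C=L_0^{\oplus d}$.

For property 2, take a semistable bundle of rank $p$ and determinant $\Lambda$. Its slope is $(\nu+1)/p>1$, so it is globally generated and has $H^1=0$. Since $a\le p-1$, it has a subbundle $\mathcal O^{\oplus a}$ by (F3). Let $C$ be the quotient. Then $H^1(C)=0$ as well.

For property 3, the same argument with $\Lambda(-\infty)$ works if $\nu>p$. Suppose $\nu=p$. Since $p\geq2$, we can write $\Lambda(-\infty)\cong\mathcal O(z_1+\dots+z_p)$ with distinct points $z_i$. The bundle $\bigoplus_i\mathcal O(z_i)$ is semistable and has $H^1=0$. Let $e_i$ be the section of $\mathcal O(z_i)$ that vanishes at $z_i$. A nonzero section $(c_ie_i)_i$ with $\sum_i c_i=0$ has at least two nonzero components, so it vanishes nowhere. These sections give a subbundle $\mathcal O^{\oplus(p-1)}$, and hence a subbundle $\mathcal O^{\oplus a}$. Let $B$ be the quotient by the latter.

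For property 4, take a semistable bundle $G$ of rank $n-d$ and determinant $\Lambda(-\infty)\otimes L^{-d}$. Its degree is $\nu-md\ge n$. So $G$ is globally generated and $h^0(G)\ge n$. By (F3), $n$ general sections give an exact sequence

$$0\to H\to\mathcal O^{\oplus n}\to G\to0 .$$

These sections are linearly independent, so $H^0(H)=0$. Dualizing and twisting gives

$$0\to G^*\otimes L\to L^{\oplus n}\to B\to0,\qquad B=H^*\otimes L .$$

The kernel is semistable. The bundle $B$ has rank $d$ and determinant $\Lambda(-\infty)$, and $H^1(B\otimes L^{-1})\cong H^0(H)^*=0$.

*One pair has all four properties.* By (F5), the four bundles $C$ just found lie in one family over an affine space. Choosing in addition a hyperplane in the fibre at $\infty$ gives a family of pairs that contains all four examples. Its base is a projective bundle over an affine space, so it is irreducible.

Each property is Zariski open on this base. For property 1 and for the vanishing conditions, this is (F4). Where the relevant vanishing holds, the extensions in properties 2 and 3, and the morphisms in property 4, form vector bundles over the base. Semistable extensions and surjections with semistable kernel form open subsets of these bundles, and their projections to the base are open. Four nonempty open subsets of an irreducible variety intersect. Fix a pair $B\subset C$ in the intersection.

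*Construction of the morphism.* The restriction map

$$\operatorname{Hom}(H^0(C),\mathbb C^a)\to\operatorname{Hom}(H^0(B),\mathbb C^a)$$

is linear and onto. By properties 2 and 3, the semistable extensions form a nonempty Zariski open subset of each side. We can therefore choose an extension $0\to\mathcal O^{\oplus a}\to Q\to C\to0$ such that both $Q$ and the preimage $Q_B\subset Q$ of $B$ are semistable. Note that $\det Q=\Lambda$ is real.

By property 4, take a surjection $L^{\oplus n}\to B$ with semistable kernel $J$. The fibre product $E=Q_B\times_BL^{\oplus n}$ fits into two exact sequences,

$$0\to\mathcal O^{\oplus a}\to E\to L^{\oplus n}\to0,\qquad 0\to J\to E\to Q_B\to0 .$$

The first shows that $E=E_{W'}$ for some $W'$. The composite $\psi:E\to Q_B\subset Q$ restricts on $\mathcal O^{\oplus a}$ to the given subbundle of $Q$, whose cokernel is $C$. So $\psi$ is good by property 1.

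Finally, the inequality $\nu(p+n-d)\ge mpn$ in (4) gives

$$\mu(J)=\frac{mn-\nu}{n-d}\ \le\ \frac{\nu}{p}=\mu(Q_B)\ <\ \frac{\nu+1}{p}=\mu(Q).$$

By (F2), $\operatorname{Hom}(Q,J)=\operatorname{Hom}(Q,Q_B)=0$. The second sequence then gives $\operatorname{Hom}(Q,E)=0$, and (F1) gives $\operatorname{Ext}^1(E,Q)=0$. ∎

## B Sums of Sigmoids that Converge to a Constant

In the next lemma, $w_h$, $\beta_h$ and $\lambda_h$ are real sequences whose index is suppressed. No bound on $w_h$ or $\beta_h$ is assumed. The proof rests on the classical linear recurrence satisfied by an exponential sum on an equally spaced grid.

**Lemma 6.** *Let $w\in\mathbb R$ and $t_0\in(0,1)$, and suppose that*

$$\sum_{h=1}^Nw_h\,\sigma(\beta_h+\lambda_ht)\to w\qquad\text{for every }t\in[t_0,1].$$

*Suppose that each $h$ is of one of two kinds.*

- *Slow: $\lambda_h$ is bounded. In this case put $c_h=\sigma(\beta_h)$.*
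- *Fast: $\lambda_h$ tends to $+\infty$ or to $-\infty$, and there is $c_h\in\{0,1\}$ with $\sigma(\beta_h+\lambda_ht)\to c_h$ for all $t\in[t_0,1]$.*

*Then $\sum_hc_hw_h\to w$.*

*Proof.* For fast $h$, put $e_h(t)=\exp\big((1-2c_h)(\beta_h+\lambda_ht)\big)$. Then $e_h\to0$ on $[t_0,1]$, and

$$\sigma(\beta_h+\lambda_ht)-c_h=(1-2c_h)\frac{e_h(t)}{1+e_h(t)} .$$

Write $\sum_hw_h\sigma(\beta_h+\lambda_ht)-w=g+\rho_++\rho_-$, where

$$g(t)=\sum_{h\text{ slow}}w_h\sigma(\beta_h+\lambda_ht)+\sum_{h\text{ fast}}c_hw_h-w .$$

Here $\rho_\pm$ collects the terms $w_h(1-2c_h)e_h/(1+e_h)$ for which the rate $(1-2c_h)\lambda_h$ tends to $\pm\infty$. We must show that $g(0)\to0$.

Let $\kappa=2^N$. Fix an integer $T$ so large that the last $3\kappa$ points of the grid $\mathcal G=\{0,1/T,\dots,1\}$ lie in $[t_0,1]$. Call the set of these points $I$. Divide it from left to right into blocks $I_1,I_2,I_3$ of $\kappa$ points each. We write $\|\cdot\|_S$ for the maximum norm on a set $S$.

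Let $\mathsf S$ be the shift $\mathsf S\phi(t)=\phi(t+1/T)$. A sum $\phi(t)=\sum_i\gamma_ie^{\omega_it}$ of at most $\kappa$ terms is annihilated by $\prod_i(1-e^{-\omega_i/T}\mathsf S)$. Expanding the product gives

$$|\phi(t)|\le\Big(\prod_i\big(1+e^{-\omega_i/T}\big)-1\Big)\max_{1\le l\le\kappa}|\phi(t+l/T)| .\tag{13}$$

The mirrored inequality holds with $-\omega_i$ in place of $\omega_i$ and $t-l/T$ in place of $t+l/T$. Neither involves the coefficients $\gamma_i$.

*The slow part.* For slow $h$ we have $\sigma(\beta_h+\lambda_ht)=c_he^{\lambda_ht}/(1-c_h+c_he^{\lambda_ht})$. On $[0,1]$, the denominator lies between $e^{-|\lambda_h|}$ and $e^{|\lambda_h|}$. Multiplying $g$ by all these denominators gives an exponential sum with at most $\kappa$ terms. Its rates are subset sums of the slow $\lambda_h$, so they are bounded.

Apply (13) successively to the grid points to the left of $I_2$, and its mirror to those to the right. We obtain

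$$\|g\|_{\mathcal G}\le C_0\|g\|_{I_2},\tag{14}$$

with a constant $C_0$ that does not depend on the sequence index.

*The fast part.* Multiply $\rho_+$ by the product of its denominators, which tends to one on $I$. The result is an exponential sum with fewer than $\kappa$ terms. Its rates are nonempty subset sums of rates tending to $+\infty$, so they all tend to $+\infty$. By (13), there is a sequence $\eta\to0$ with

$$|\rho_+(t)|\le\eta\max_{1\le l\le\kappa}|\rho_+(t+l/T)|\qquad\text{for }t\in I_1\cup I_2 .$$

After enlarging $\eta$, the mirrored statement holds for $\rho_-$ on $I_2\cup I_3$. Eventually $\eta\le1/2$, and these inequalities then imply

$$\|\rho_+\|_{I_1}\le\eta\|\rho_+\|_{I_2},\qquad \|\rho_+\|_{I_2}\le\eta\|\rho_+\|_{I_3},$$

$$\|\rho_-\|_{I_3}\le\eta\|\rho_-\|_{I_2},\qquad \|\rho_-\|_{I_2}\le\eta\|\rho_-\|_{I_1}.$$

Put $\rho=\rho_++\rho_-$. The triangle inequality on $I_3$ and on $I_1$ gives

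$$\|\rho_\pm\|_{I_2}\le\eta\|\rho\|_I+\eta^2\|\rho_\mp\|_{I_2}.$$

Adding these two inequalities yields

$$\|\rho\|_{I_2}\le\frac{2\eta}{1-\eta^2}\|\rho\|_I\le3\eta\|\rho\|_I .\tag{15}$$

*Combining the parts.* By hypothesis, $\epsilon:=\|g+\rho\|_I\to0$. From (14) and (15),

$$\|g\|_{\mathcal G}\le C_0\big(\epsilon+3\eta\|\rho\|_I\big)\le C_0\epsilon+3C_0\eta\big(\epsilon+\|g\|_{\mathcal G}\big).$$

Since $\eta\to0$, it follows that $\|g\|_{\mathcal G}\to0$. In particular, $g(0)\to0$. ∎
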